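\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Queues Meet Locality: A Short Convergence Proof for\\
Generalizable and Scalable Actor-Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

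\begin{abstract}
The \texttt{GSAC} algorithm of Liang, Shi, Zhang, Huang and Du trains localized
policies for a networked system across several domains. Their main theorem says
that it reaches an approximate stationary point with high probability. Its proof
imports a long analysis of the temporal-difference critic, built on products of
random step-size matrices. We give a short, self-contained proof. The excess of
each critic error over a barrier proportional to the step size is dominated by a
queue whose increments do not involve the iterates, and one application of
Hoeffding's lemma controls this queue. The argument covers all the original step
sizes and episode lengths. It also strengthens the theorem: the errors from
truncation, domain estimation and domain sampling enter the bound squared.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Reinforcement learning (RL) on a large network has to cope with an exponentially
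large state space and with dynamics that vary between environments. Liang et
al.~\cite{liang} address both with \texttt{GSAC}. Each agent learns a critic on
its $\kappa$-hop neighborhood and conditions its policy on an estimated domain
factor. Their main result is a convergence theorem
\cite[Theorem~3, stated formally as Theorem~6]{liang}. After $K$ episodes on $M$
source domains, each estimated from $T_e$ samples, the weighted average of the
squared policy gradients is
\[
\tilde{\mathcal O}\big(K^{-1/2}+\rho^{\kappa+1}+T_e^{-1/2}+M^{-1/2}\big).
\]
Most of the difficulty lies in the critic. It updates one entry at a time along a
single trajectory, and the local process that it sees is not Markov. For this
part, \cite{liang} refers to the error decomposition and induction of Qu, Wierman
and Li~\cite{qwl}. This leads us to ask:
\begin{center}
\textit{Can the whole guarantee, critic included, be proved by a short and
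elementary argument?}
\end{center}
We show that it can. Our contributions are the following.

\begin{itemize}[leftmargin=*]
\item We prove the critic bound from first principles in about a page
(Theorem~\ref{thm:critic}). The proof uses no products of step sizes, no
projected Bellman operator, no stationary distribution and no estimate of how far
the iterates move.
\item We deduce the convergence theorem in the stronger form
$\tilde{\mathcal O}(K^{-1/2}+\rho^{2(\kappa+1)}+T_e^{-1}+M^{-1})$
(Theorem~\ref{thm:actor}), and recover the original bound term by term
(Corollary~\ref{cor:source}). One Lipschitz constant has to be enlarged when the
episodes are played in the true domain; Remark~\ref{rem:LJ} explains why.
\item We prove the required bound on domain factor estimation directly
(Proposition~\ref{prop:est}), so that no result of \cite{liang} or \cite{qwl} is
assumed. The textbook facts we use are listed in Section~\ref{sec:pre}.
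\end{itemize}

\subsection{Related works}

\paragraph{Networked RL with guarantees.}
Exponential decay, truncated $Q$-functions and the scalable actor-critic come
from \cite{qwl}. The critic analysis there follows the same scheme as Qu and
Wierman~\cite{qw}. One replaces the visit indicators by delayed conditional means
and bounds the movement of the iterate during the delay. One then unrolls the
recursion, removes the non-adapted weights from the noise, estimates sums of
products of step sizes, and closes an induction. Lin et al.~\cite{lin} treat the
critic as temporal-difference (TD) learning with state aggregation, assuming
geometric mixing of the global chain. Our proof replaces this part of the theory.
For the actor we shorten the usual argument of \cite{qwl,liang}. That a gradient
bias can be made to enter squared is standard \cite{as}; see \cite{wang} for a
networked example.

\paragraph{Elementary analyses of stochastic approximation.}
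Comparison with deterministic bounds goes back at least to
Tsitsiklis~\cite{tsi}, and Wainwright~\cite{wai} evaluates the noise at a fixed
target. We use both ideas. Chandak~\cite{cha} gives an elementary treatment of a
fixed contraction with martingale noise, by subtracting an averaged noise
sequence. With asynchronous updates, the weights of that average depend on later
visits. Peng~\cite{peng} avoids this for constant-step $Q$-learning by using fixed
envelopes and the visit clock of each entry, and bounds the initialization error
by a separate time-reversal argument. The step sizes of \texttt{GSAC} decrease in
global time, so they are random on the visit clock. Sums of updates over arbitrary
time intervals appear in \cite[Lemma~B.1]{liu}, with summands that depend on the
iterates.

\paragraph{Queueing arguments.}
The recursion we reduce to is Lindley's \cite{lind}, and exponential tail bounds
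for it are due to Kingman~\cite{king}. Derman and Sacks~\cite{ds} used a recursion
of this type to prove almost sure convergence of stochastic approximation. Law,
Walton and Yang~\cite{lwy} apply drift bounds from queueing theory to constrained
stochastic approximation. Splitting a dependent sum into residue classes is
Hoeffding's device \cite{hoef}, also used in \cite{qw}. What we add is a choice of
barrier for which a single queue accounts for the noise, the irregular visits and
the initial error.

\section{Preliminaries}
\label{sec:pre}

\paragraph{Networked RL across domains.}
We use the model of \cite{liang}. There are $n$ agents on an undirected graph. Let
$\cN_i^\kappa$ be the set of agents within distance $\kappa$ of $i$, let
$\cN_i=\cN_i^1$, and let $f(\kappa)=\max_i|\cN_i^\kappa|$. Agent $i$ has at most
$S$ states $\bs_i$ and at most $A$ actions $\ba_i$, and we write $\bz=(\bs,\ba)$.
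A domain is a vector $\bo=(\bo_i)\in\prod_i\Omega_i$ with
$\Omega_i\subset\mathbb R^p$. The dynamics in domain $\bo$ and the policy
conditioned on a factor $\bo'$ are
\[
P_{\bo}(\bs'\mid\bs,\ba)=\prod_i P_i(\bs_i'\mid\bs_{\cN_i},\ba_i,\bo_i),
\qquad
\pi^\theta(\ba\mid\bs,\bo')=\prod_i\pi_i^{\theta_i}(\ba_i\mid\bs_{\cN_i},\bo'_{\cN_i}).
\]
Thus each triple $(\theta,\bo';\bo)$ defines a Markov chain $\bz(t)$, with
$\bs(0)\sim\rho_0$. Put $r_i(t)=r_i(\bs_i(t),\ba_i(t))$ and fix $\gamma\in(0,1)$.
For this chain, define
\[
Q_i(\bz)=\E\Big[\sum_{t\ge0}\gamma^tr_i(t)\,\Big|\,\bz(0)=\bz\Big],
\qquad
J(\theta,\bo';\bo)=\frac1n\sum_i\E\,Q_i(\bz(0)).
\]
Let $J(\theta,\bo)=J(\theta,\bo;\bo)$. The objective is
$J(\theta)=\E_{\bo\sim\cD}J(\theta,\bo)$. Rewards lie in $[0,\bar r]$, so all
these quantities lie in $[0,V]$, where $V=\bar r/(1-\gamma)$. Gradients are taken
in $\theta$, the norm $\|\cdot\|$ is Euclidean, and $|\bo|=\max_i\|\bo_i\|$.

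\paragraph{Truncation.}
As in \cite{qwl,liang}, the results are stated in terms of constants $(c,\rho)$
such that, for every triple and every $i$,
\[
|Q_i(\bz)-Q_i(\bz')|\le\eps:=c\rho^{\kappa+1}
\quad\text{whenever }\bz_{\cN_i^\kappa}=\bz'_{\cN_i^\kappa}.
\]
One can always take $(c,\rho)=(V/\gamma,\gamma)$. Indeed, if the two chains are
driven by the same local randomness, their states at time $t$ agree on
$\cN_i^{\kappa-t}$, so $r_i(t)$ agrees for $t<\kappa$. If each policy reads only
its own state, $r_i(\kappa)$ agrees too and $c=V$ works. Freezing the coordinates
outside $\cN_i^\kappa$ turns $Q_i$ into a function $q_i$ with values in $[0,V]$
and
\begin{equation}
\label{eq:trunc}
|Q_i(\bz)-q_i(\bz_{\cN_i^\kappa})|\le\eps\quad\text{for all }\bz.
\end{equation}

\paragraph{Standard tools.}
\emph{Hoeffding's lemma} \cite{hoef} says that a variable $Y$ confined to an
interval of length $2a$ satisfies
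$\E e^{\lambda Y}\le\exp(\lambda\E Y+\lambda^2a^2/2)$. Hence a sum of martingale
differences, conditionally confined to intervals of deterministic lengths $2a_t$,
exceeds $(2\log(1/\delta)\sum_ta_t^2)^{1/2}$ with probability at most $\delta$
(\emph{Azuma--Hoeffding}). The maximum of $m$ such sums has mean at most
$(2\log m\sum_ta_t^2)^{1/2}$. The same tail bound holds for $F-\E F$ when $F$ is a
function of independent variables and the $t$-th variable can change $F$ by at
most $2a_t$ (\emph{McDiarmid} \cite{mcd}). Finally, a set of diameter $D$ in
$\mathbb R^d$ contains a $\nu$-net of at most $(1+2D/\nu)^d$ points.

\section{Generalizable and scalable actor-critic}
\label{sec:gsac}

\subsection{Roadmap}
The convergence theorem of \cite{liang} is stated for the variant of
\texttt{GSAC} without approximately compact representations (Algorithm~5 there),
and we analyze that variant. Proposition~\ref{prop:est} covers its first phase,
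Theorems~\ref{thm:critic} and~\ref{thm:actor} its second, and
Section~\ref{sec:gen} its third.

\subsection{Algorithm overview}

\textbf{Phase 1: Domain estimation.}
Draw $\bo^1,\dots,\bo^M$ independently from $\cD$. Compute an estimate
$\hat\bo^m$ from $T_e$ transitions of domain $\bo^m$.

\smallskip\noindent\textbf{Phase 2: Meta-learning.}
For $k=0,\dots,K-1$, draw $m(k)$ uniformly from $\{1,\dots,M\}$ and run the chain
$(\theta(k),\hat\bo^{m(k)};\bo^{m(k)})$ for $T$ steps. Agent $i$ starts from the
table $\hat Q_i^0=0$. At time $t$ it changes only the entry
$x_t=\bz_{\cN_i^\kappa}(t)$:
\begin{equation}
\label{eq:td}
\hat Q_i^{t+1}(x_t)=(1-\alpha_t)\hat Q_i^t(x_t)
+\alpha_t\big(r_i(t)+\gamma\hat Q_i^t(x_{t+1})\big),
\qquad\alpha_t=\frac h{t+t_0}.
\end{equation}
The domain factor is constant during an episode, so we omit it from the table.
Let $\psi_i(t)$ be the score $\nabla_{\theta_i}\log\pi_i^{\theta_i}$ of the action
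taken at time $t$. The actor sets $\theta(k+1)=\theta(k)+\eta_k\hat g(k)$, where
$\eta_k=\eta/\sqrt{k+1}$ and
\begin{equation}
\label{eq:ghat}
\hat g_i(k)=\sum_{t=0}^T\gamma^t\,\frac1n\sum_{j\in\cN_i^\kappa}
\hat Q_j^T\big(\bz_{\cN_j^\kappa}(t)\big)\,\psi_i(t).
\end{equation}

\noindent\textbf{Phase 3: Adaptation.}
In a new domain $\bo^{M+1}\sim\cD$, compute $\hat\bo^{M+1}$ from $T_a$ transitions
and condition $\pi^{\theta(K)}$ on it.

\subsection{Key idea: the excess over a barrier is a queue}
Ignore truncation for a moment, and suppose that all critic errors are below a
barrier $B_t$ proportional to $\alpha_t$. An entry at the barrier is pulled down,
on average, by at least $(1-\gamma)\alpha_tB_t$ when it is visited. The barrier
itself falls by at most $\alpha_tB_t/h$ per step. If visits occur at rate $\sigma$
and $\sigma(1-\gamma)h>1$, the pull wins. The excess $v_t$ over the barrier then
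obeys
\[
v_{t+1}\le\max(v_t,0)+X_t,
\]
where $X_t$ has negative mean and does not involve the table. Both the drift and
the squared range of $X_t$ scale as $\alpha_t^2$, so one Chernoff exponent works
at all times. Appendix~\ref{app:critic} carries this out.

\section{Domain factor estimation}
\label{sec:est}

As in \cite[Proposition~5 and its proof]{liang}, the family of kernels is known
and separates the factors: for some $\mu>0$ and all $o=(\bs_{\cN_i},\ba_i)$,
\begin{equation}
\label{eq:sep}
\TV\big(P_i(\cdot\mid o,\bo_i),P_i(\cdot\mid o,\bo_i')\big)\ge\mu\|\bo_i-\bo_i'\|.
\end{equation}
The algorithm of \cite{liang} leaves the estimator open. We use a minimum distance
estimator, in the manner of \cite{yat}. With $o_t=(\bs_{\cN_i}(t),\ba_i(t))$, let
$\hat\bo_i$ minimize over $v\in\Omega_i$ the $\ell_1$ norm of the array
\[
W_i(v)_{o,s}=\sum_{t<T_e}\one\{o_t=o\}\big(\one\{\bs_i(t+1)=s\}-P_i(s\mid o,v)\big).
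\]
This array has at most $N=S^{f(1)+1}A$ entries. Put $C_{\bo}=\sqrt{2N+2}/\mu$.

\begin{proposition}[Estimation error]
\label{prop:est}
Suppose that \eqref{eq:sep} holds, each $\Omega_i$ is compact and each $P_i$ is
continuous in $\bo_i$. For any behavior policy and any $\delta\in(0,1/2]$, with
probability at least $1-\delta$,
\[
|\hat\bo-\bo|\le C_{\bo}\sqrt{\log(n/\delta)/T_e}.
\]
The right-hand side also bounds $\E|\hat\bo-\bo|$.
\end{proposition}

The proof is in Appendix~\ref{app:est}. The proof of \cite[Proposition~5]{liang}
works with maximum likelihood instead, and Remark~\ref{rem:mle} covers that
choice.

\section{Convergence results and adaptation gap}
\label{sec:cvg}

\subsection{Convergence}

\begin{assumption}
\label{a:rew}
The local spaces have sizes at most $S$ and $A$, and $0\le r_i\le\bar r$.
\end{assumption}

\begin{assumption}
\label{a:exp}
There are an integer $\tau\ge1$ and $\sigma\in(0,1)$ such that every chain run in
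Phase~2 satisfies $\bP(\bz_{\cN_i^\kappa}(\tau)=x\mid\bz(1)=\bz)\ge\sigma$ for all
$i$, $x$ and $\bz$.
\end{assumption}

\begin{assumption}
\label{a:smooth}
On a convex domain of parameters,
$\|\nabla_{\theta_i}\log\pi_i^{\theta_i}\|\le L_i$, the gradient
$\nabla J(\cdot)$ is $L'$-Lipschitz, and each $\nabla J(\cdot,\bo)$ is
$L_\theta$-Lipschitz. We put $L=(\sum_iL_i^2)^{1/2}$.
\end{assumption}

\begin{assumption}
\label{a:par}
The iterates lie in a compact subset $\Theta=\prod_i\Theta_i\subset\mathbb R^d$ of
that domain, and each $\Theta_i$ has diameter at most $D_\Theta$.
\end{assumption}

\begin{assumption}
\label{a:lip}
Each $P_i(\cdot\mid o,\bo_i)$ is $L_P$-Lipschitz in $\bo_i$ in total variation,
and $\|\nabla J(\theta,\bo)-\nabla J(\theta,\bo')\|\le L_J|\bo-\bo'|$.
\end{assumption}

\begin{assumption}
\label{a:dom}
Each $\Omega_i$ is compact, of diameter at most $D_\Omega$, and \eqref{eq:sep}
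holds.
\end{assumption}

\paragraph{Discussion on assumptions.}
These are Assumptions 1--6 of \cite{liang}, with the tacit parts written out. The
constant $L_\theta$ appears in their bound, and \eqref{eq:sep} is the hypothesis
behind their constant $C_{\bo}$. Their proof also applies the exploration
condition to the training episodes and keeps the iterates in $\Theta$. We do not
need their Lipschitz condition on $Q_i$. Other choices of norm in
Assumption~\ref{a:lip} only rescale the constants. For instance, with the
Euclidean norm on the whole vector $\bo$, multiply $C_{\bo}$ by $\sqrt n$.

\paragraph{Critic error bound.}
For $T\ge1$ and $\delta\in(0,1)$, define
\[
\Delta(\delta)=\frac V{1-\gamma}
\sqrt{\frac{6\tau h\,[\log(T^2/\delta)+f(\kappa)\log SA]}{\sigma(T+t_0)}}
+\frac{V(\tau+t_0)}{T+t_0}.
\]
The following is the counterpart of \cite[Theorem~2]{liang}. It concerns the chain
that is actually run, so it has no estimation term.

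\begin{theorem}[Critic error bound]
\label{thm:critic}
Let Assumptions \ref{a:rew} and \ref{a:exp} hold, and let
\begin{equation}
\label{eq:step}
t_0\ge h\ge\frac3{2\sigma(1-\gamma)}.
\end{equation}
Fix the triple $(\theta,\bo';\bo)$ of an episode and an agent $i$. With
probability at least $1-\delta$,
\[
\|\hat Q_i^T-q_i\|_\infty\le\frac{1+\gamma}{1-\gamma}\,\eps+\Delta(\delta).
\]
By \eqref{eq:trunc}, $\hat Q_i^T$ is then uniformly within
$2c\rho^{\kappa+1}/(1-\gamma)+\Delta(\delta)$ of $Q_i$.
\end{theorem}

\paragraph{Actor convergence.}
Put
\[
G=\frac{\bar rL}{(1-\gamma)^2},\qquad L_*=L_J+\frac{4\gamma nL_PG}{1-\gamma}.
\]
The optimization error is
\[
R_K=\frac{2V/\eta+4G^2\sqrt{\log K\,\log(4/\delta)}+2\eta L'G^2\log K}{\sqrt{K+1}}.
\]
The bias of the update direction is at most
$\Gamma=\Gamma_\kappa+\Gamma_{\bo}+\Gamma_M$, where
\begin{gather*}
\Gamma_\kappa=\frac{2L}{1-\gamma}
\Big(\frac{c\rho^{\kappa+1}}{1-\gamma}+\Delta\big(\tfrac\delta{4nK}\big)\Big),
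\qquad
\Gamma_{\bo}=L_*C_{\bo}\sqrt{\frac{\log(4nM/\delta)}{T_e}},\\
\Gamma_M=\frac{2L_\theta+G+G\sqrt{2d\log(1+2D_\Theta\sqrt{dM})+2\log(4/\delta)}}{\sqrt M}.
\end{gather*}

\begin{theorem}[Policy gradient convergence]
\label{thm:actor}
Let Assumptions \ref{a:rew}--\ref{a:dom} and \eqref{eq:step} hold. For all
$K\ge3$, $T\ge1$, $\eta>0$ and $\delta\in(0,1)$, with probability at least
$1-\delta$,
\begin{equation}
\label{eq:main}
\frac{\sum_{k=0}^{K-1}\eta_k\|\nabla J(\theta(k))\|^2}{\sum_{k=0}^{K-1}\eta_k}
\le R_K+\min(\Gamma^2,\,G\Gamma).
\end{equation}
\end{theorem}

For $T$ as in the next corollary, the term $\Gamma^2$ gives the rate announced in
Section~\ref{sec:intro}. The term $G\Gamma$ gives the original statement.

\begin{corollary}[Original form of the theorem]
\label{cor:source}
Let Assumptions \ref{a:rew}--\ref{a:dom} hold, with $K\ge3$,
$h\ge\frac1\sigma\max(2,\frac1{1-\sqrt\gamma})$ and
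$t_0\ge\max(2h,4\sigma h,\tau)$. With $\bar\epsilon=4V+2\bar r$, put
\[
C_a=\frac{6\bar\epsilon}{1-\sqrt\gamma}
\sqrt{\frac{\tau h}\sigma\Big[\log\frac{4nK\tau T^2}\delta+f(\kappa)\log SA\Big]},
\quad
C_a'=\frac2{1-\sqrt\gamma}\max\Big(\frac{16\bar\epsilon h\tau}\sigma,\,2V(\tau+t_0)\Big).
\]
Suppose that
$C_a/\sqrt{T+t_0}+C_a'/(T+t_0)\le2c\rho^{\kappa+1}/(1-\gamma)^2$. Then, with
probability at least $1-\delta$, the left-hand side of \eqref{eq:main} is at most
\[
R_K+\frac{6L^2c\bar r}{(1-\gamma)^5}\rho^{\kappa+1}
+\frac{\bar rLL_*C_{\bo}}{(1-\gamma)^2}\sqrt{\frac{\log(4nM/\delta)}{T_e}}
+\frac{2C_5(\bar rL+L_\theta)d}{(1-\gamma)^2}\sqrt{\frac{\log(4M/\delta)}M},
\]
where $C_5=\frac G2\big(1+\sqrt{3+2\log(1+2D_\Theta)}\big)$.
\end{corollary}

The bound in \cite[Theorem~6]{liang} has $8$ and $240$ in place of the last two
coefficients $4$ and $2$ of $R_K$, and $12$ in place of $6$. It requires
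$\eta\le1/(6L')$ and a second lower bound on $T$, and we need neither. It leaves
$C_{\bo}$ and $C_5$ unspecified; there too, $C_5$ absorbs a factor $G$. The proofs
of the three results above are in Appendix~\ref{app:cvg}.

\begin{remark}[The constant $L_*$]
\label{rem:LJ}
The remaining difference is that \cite{liang} has $2L_J$ where we have $L_*$. The
proof there treats episode $k$ as if it were generated in the estimated domain
$\hat\bo^{m(k)}$. In that setting our proof gives $L_*=L_J$. When the episodes are
played in the true domain and $L_J>0$, the printed form still holds after
absorbing $L_*/L_J$ into $C_{\bo}$.

However, $L_J$ alone does not control the effect of a wrong factor. Take one agent
with reward $\ba\in\{0,1\}$ and $\bs(0)=0$. Let the later states be independent,
equal to $\pm1$ with probabilities $\frac14\pm\frac\omega2$ and to $0$ otherwise,
where $|\omega|\le\frac14$. For the policy
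$\pi^\theta(1\mid s,\omega')=\frac12+\frac18(\cos\theta+(s-2\omega'|s|)\sin\theta)$,
\[
J(\theta,\omega';\omega)=\frac{4+\cos\theta+\gamma(\omega-\omega')\sin\theta}{8(1-\gamma)}.
\]
Here $L_J=0$, yet any $\omega'\ne\omega$ moves the stationary points.
\end{remark}

\subsection{Generalization}
\label{sec:gen}
Suppose, as in \cite[Theorem~4]{liang}, that $J(\theta,\bo';\bo)$ is
$L_{\bo'}$-Lipschitz in $\bo'$. The new domain is independent of $\theta(K)$, so
the bound on the mean in Proposition~\ref{prop:est}, with $\delta=1/2$, gives the
adaptation guarantee
\[
\E\big[J(\theta(K),\hat\bo^{M+1};\bo^{M+1})\,\big|\,\theta(K)\big]
\ge J(\theta(K))-L_{\bo'}C_{\bo}\sqrt{\log(2n)/T_a}.
\]

\section{Conclusions and future work}
A barrier proportional to the step size reduces the critic of \texttt{GSAC} to a
queue with negative drift. The convergence theorem then follows from the usual
ascent inequality. We have not revisited the results of \cite{liang} on causal
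recovery and compact representations. We have also not optimized the dependence on
$\sigma$, $\tau$ and $1-\gamma$. A variance-sensitive bound for the same queue may
improve it.

\appendix

\section{Deferred proofs for Section \ref{sec:est}}
\label{app:est}

\begin{proof}[Proof of Proposition \ref{prop:est}]
By \eqref{eq:sep}, the triangle inequality and the choice of $\hat\bo_i$,
\[
2\mu T_e\|\hat\bo_i-\bo_i\|\le\|W_i(\hat\bo_i)-W_i(\bo_i)\|_1\le2\|W_i(\bo_i)\|_1 .
\]
Now $\max_i\|W_i(\bo_i)\|_1$ is the maximum of $\langle\chi,W_i(\bo_i)\rangle$
over at most $n2^N$ pairs of an agent $i$ and a sign array $\chi$. Each of these
is a sum of $T_e$ martingale differences, conditionally confined to intervals of
length $2$. So the maximum is at most $\sqrt{2T_e\log(n2^N/\delta)}$, both with
probability $1-\delta$ and in mean. Finally,
$\log(n2^N/\delta)\le(N+1)\log(n/\delta)$ for $\delta\le1/2$.
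\end{proof}

\begin{remark}[Maximum likelihood]
\label{rem:mle}
This remark is not used elsewhere. The bracketing argument of \cite{ws} gives the
rate of \cite[Proposition~5]{liang} for the maximum likelihood estimator. Take a
$\nu$-net of $\Omega_i$ with $\nu=1/(SL_PT_e^2)$. For a net point $v$, put
\[
Z_v=\prod_{t<T_e}
\left(\frac{P_i(\bs_i(t+1)\mid o_t,v)+L_P\nu}{P_i(\bs_i(t+1)\mid o_t,\bo_i)}\right)^{1/2}.
\]
Any two distributions satisfy $\sum_s\sqrt{P(s)P'(s)}\le1-\TV(P,P')^2/2$. So each
factor has conditional mean at most $1-\mu^2\|v-\bo_i\|^2/2+\sqrt{SL_P\nu}$, and
$\bP(Z_v\ge1)\le\exp(1-T_e\mu^2\|v-\bo_i\|^2/2)$. The net point nearest to the
estimator has $Z_v\ge1$. By a union bound, with probability at least $1-\delta$,
\[
|\hat\bo-\bo|\le\nu+\frac1\mu
\sqrt{\frac{2\,[1+\log(n/\delta)+p\log(1+2D_\Omega/\nu)]}{T_e}}.
\]
Theorem~\ref{thm:actor} therefore holds for this estimator, with $\Gamma_{\bo}$
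equal to $L_*$ times this bound at level $\delta/(4M)$. The factor $\log T_e$ under
the root is also present in \cite[Proposition~5]{liang}.
\end{remark}

\section{Deferred proofs for Section \ref{sec:cvg}}
\label{app:cvg}

\subsection{Proof of Theorem \ref{thm:critic}}
\label{app:critic}

Write $q=q_i$, $e_t=\hat Q_i^t-q$ and $b=\frac{1+\gamma}{1-\gamma}\eps$. Let
$\cF_t$ be generated by $\bz(0),\dots,\bz(t)$. Since $\alpha_t\le1$, the table
stays in $[0,V]$, so $\|e_t\|_\infty\le V$. The Bellman equation
$Q_i(\bz(t))=r_i(t)+\gamma\E[Q_i(\bz(t+1))\mid\cF_t]$ and \eqref{eq:trunc} give
\[
r_i(t)+\gamma q(x_{t+1})-q(x_t)=\xi_t+\beta_t,
\qquad
\xi_t:=\gamma q(x_{t+1})-\gamma\E[q(x_{t+1})\mid\cF_t],
\]
with $|\xi_t|\le\gamma V$ and $|\beta_t|\le(1+\gamma)\eps=(1-\gamma)b$. For an
entry $x$, put $w_t=\alpha_t\one\{x_t=x\}$. Then \eqref{eq:td} reads
\begin{equation}
\label{eq:err}
e_{t+1}(x)=(1-w_t)e_t(x)+w_t\big(\gamma e_t(x_{t+1})+\beta_t+\xi_t\big).
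\end{equation}
Let $\ell=\log(T^2/\delta)+f(\kappa)\log SA$ and
$C=3\tau h\ell/(2\sigma(1-\gamma)^2)$. Define a starting time, a barrier and a
margin by
\[
t_1=\tau+\big\lfloor\sqrt{C(T+t_0)}\big\rfloor,
\qquad
B_t=V\frac{\alpha_t}{\alpha_{t_1}}=V\frac{t_1+t_0}{t+t_0},
\qquad
u=\frac{VC}{t_1+t_0}.
\]
Since $\sqrt{C(T+t_0)}\le t_1\le\sqrt{C(T+t_0)}+\tau$, we have
$u+B_T\le\Delta(\delta)$. It is therefore enough to prove
\begin{equation}
\label{eq:claim}
\|e_t\|_\infty\le b+u+B_t
\end{equation}
at $t=T$. This is trivial for $t\le t_1$, where $B_t\ge V$. For $t\ge t_1$, each
entry $x$ and each choice of sign, define
\[
X_t=w_t\big(\pm\xi_t-(1-\gamma)B_t\big)+B_t-B_{t+1}.
\]

\paragraph{Step 1: all window sums are small.}
By \eqref{eq:step},
$B_t-B_{t+1}\le\alpha_tB_t/h\le\frac23\sigma(1-\gamma)\alpha_tB_t$. Also
$\E[w_t\xi_t\mid\cF_t]=0$, and $\E[w_t\mid\cF_{t+1-\tau}]\ge\sigma\alpha_t$ by
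Assumption~\ref{a:exp}. Hence
\[
\E[X_t\mid\cF_{t+1-\tau}]\le-\tfrac13\sigma(1-\gamma)\alpha_tB_t
=-\tfrac12\lambda\,\alpha_t^2V^2,
\qquad\text{where }\lambda:=\frac{2\sigma(1-\gamma)}{3V\alpha_{t_1}}.
\]
The random part of $X_t$ has absolute value at most $\alpha_tV$, because
$|\xi_t|\le\gamma V$ and $B_t\le V$. So Hoeffding's lemma gives
$\E[e^{\lambda X_t}\mid\cF_{t+1-\tau}]\le1$.

Split a sum $X_j+\dots+X_t$ into parts $Y_1,\dots,Y_\tau$ according to the index
modulo $\tau$. Since $X_{t-\tau}$ is $\cF_{t+1-\tau}$-measurable, successive
conditioning gives $\E e^{\lambda Y_l}\le1$ for each $l$. By convexity,
$\E e^{\lambda(Y_1+\dots+Y_\tau)/\tau}\le1$. By Markov's inequality, the sum
exceeds $\tau\ell/\lambda=(1-\gamma)u$ with probability at most $e^{-\ell}$. There
are at most $T^2/2$ windows, $(SA)^{f(\kappa)}$ entries and two signs. Thus, with
probability at least $1-\delta$, for all entries and both signs,
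\begin{equation}
\label{eq:window}
X_j+\dots+X_t\le(1-\gamma)u\qquad(t_1\le j\le t<T).
\end{equation}

\paragraph{Step 2: the excess over the barrier is a queue.}
Assume \eqref{eq:window}. Suppose that \eqref{eq:claim} holds at all times up to
$t$, where $t_1\le t<T$. Fix an entry $x$ and a sign, and put
$v_j=\pm e_j(x)-(b+\gamma u+B_j)$. Then $v_{t_1}\le0$. For $t_1\le j\le t$, the
induction hypothesis gives
\[
\gamma\|e_j\|_\infty+|\beta_j|\le(b+\gamma u+B_j)-(1-\gamma)B_j .
\]
Inserting this in \eqref{eq:err} yields
\[
v_{j+1}\le(1-w_j)v_j+X_j\le\max(v_j,0)+X_j .
\]
Sum these inequalities from the last $j\in[t_1,t]$ with $v_j\le0$. By
\eqref{eq:window}, $v_{t+1}\le X_j+\dots+X_t\le(1-\gamma)u$. As the entry and the
sign were arbitrary, this is \eqref{eq:claim} at time $t+1$. \qed

\subsection{Proof of Theorem \ref{thm:actor}}

Write $\Delta=\Delta(\delta/(4nK))$. Let $\cH_k$ be generated by Phase~1 and the
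episodes before episode $k$. Let $g(k)$ be \eqref{eq:ghat} with each $\hat Q_j^T$
replaced by the function $q_j$ of that episode.

\paragraph{Step 1: the mean of $g(k)$.}
Let $r(t)=\frac1n\sum_jr_j(t)$ and $\psi(t)=(\psi_i(t))_i$. Differentiating the
probability of each finite trajectory, and then exchanging the two sums, gives the
policy gradient formula \cite{sut}:
\begin{equation}
\label{eq:pg}
\nabla J(\theta,\bo';\bo)
=\sum_{t\ge0}\gamma^t\,\E\Big[r(t)\sum_{l\le t}\psi(l)\Big]
=\sum_{t\ge0}\gamma^t\,\E\Big[\frac1n\sum_{j=1}^nQ_j(\bz(t))\,\psi(t)\Big].
\end{equation}
Both series converge uniformly, as $\|\psi(t)\|\le L$. These gradients, their
average $\nabla J(\theta)=\E_{\bo}\nabla J(\theta,\bo)$, and the vectors $g(k)$
and $\hat g(k)$ all have norm at most $VL/(1-\gamma)=G$.

If $j\notin\cN_i^\kappa$, then $q_j$ does not involve $\ba_i(t)$, while
$\psi_i(t)$ has mean zero given $\bs(t)$ and the other agents' actions. So
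extending the sum in $g_i(k)$ to all $j$ does not change its mean. Compare with
the second series in \eqref{eq:pg}, using \eqref{eq:trunc}. Given $\cH_k$ and
$m(k)=m$, the mean of $g(k)$ differs from $\nabla J(\theta(k),\hat\bo^m;\bo^m)$ by
at most
\[
\frac{L(\eps+\gamma^{T+1}V)}{1-\gamma}\le\frac{L(\eps+\Delta)}{1-\gamma}.
\]
The last step uses $\gamma^{-T}\ge1+(1-\gamma)T\ge(T+t_0)/t_0$.

Next we change the domain, as in the simulation lemma \cite{ks}. Under one policy,
the laws of $\bz(0),\dots,\bz(t)$ in domains $\bo$ and $\bo'$ differ by at most
$tnL_P|\bo-\bo'|$ in total variation. The $t$-th integrand of the first series in
\eqref{eq:pg} has norm at most $\bar rL(t+1)$. Therefore
\[
\|\nabla J(\theta,\bo';\bo)-\nabla J(\theta,\bo')\|
\le2\bar rLnL_P|\bo-\bo'|\sum_{t\ge0}t(t+1)\gamma^t=(L_*-L_J)|\bo-\bo'|.
\]
(This term is absent if the episodes are generated in the estimated domain.)
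Applying Assumption~\ref{a:lip} and averaging over $m$, we obtain
\begin{equation}
\label{eq:bias}
\Big\|\E[g(k)\mid\cH_k]-\frac1M\sum_m\nabla J(\theta(k),\bo^m)\Big\|
\le\frac{L(\eps+\Delta)}{1-\gamma}+L_*\max_m|\hat\bo^m-\bo^m|.
\end{equation}

\paragraph{Step 2: four events.}
Put $\zeta(k)=g(k)-\E[g(k)\mid\cH_k]$. Each of the following statements fails with
probability at most $\delta/4$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For all $k<K$,
$\|\hat g(k)-g(k)\|\le\frac L{1-\gamma}\big(\frac{1+\gamma}{1-\gamma}\eps+\Delta\big)$.
This follows from Theorem~\ref{thm:critic}, applied to each agent and each episode
given $\cH_k$ and $m(k)$. That bound is uniform over entries, so it does not
matter that actor and critic share a trajectory.

\item $L_*\max_m|\hat\bo^m-\bo^m|\le\Gamma_{\bo}$. This is
Proposition~\ref{prop:est} at level $\delta/(4M)$.

\item For all $\theta\in\Theta$,
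$F(\theta):=\|\frac1M\sum_m\nabla J(\theta,\bo^m)-\nabla J(\theta)\|\le\Gamma_M$.
Indeed, $\E F(\theta)^2\le G^2/M$ by independence, and one domain can change
$F(\theta)$ by at most $2G/M$. Apply McDiarmid's inequality at each point of an
$M^{-1/2}$-net of $\Theta$, whose diameter is at most $\sqrt d\,D_\Theta$. Then
use that $F$ is $2L_\theta$-Lipschitz.

\item $\sum_k\eta_k\langle\nabla J(\theta(k)),\zeta(k)\rangle
\ge-G^2(2\log(4/\delta)\sum_k\eta_k^2)^{1/2}$. This is Azuma--Hoeffding, since the
$k$-th term is conditionally centered and confined to an interval of length
$2\eta_kG^2$.
\end{enumerate}

\paragraph{Step 3: putting the bounds together.}
Suppose that (a)--(d) hold. By (a), (b), (c) and \eqref{eq:bias},
$\|\hat g(k)-\zeta(k)-\nabla J(\theta(k))\|\le\Gamma$ for every $k$. Smoothness of
$J$ and the inequality $y^2-\Gamma y\ge(y^2-\Gamma^2)/2$ give
\begin{align*}
J(\theta(k+1))-J(\theta(k))
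&\ge\eta_k\langle\nabla J(\theta(k)),\hat g(k)\rangle-\tfrac12L'G^2\eta_k^2\\
&\ge\tfrac12\eta_k\big(\|\nabla J(\theta(k))\|^2-\Gamma^2\big)
+\eta_k\langle\nabla J(\theta(k)),\zeta(k)\rangle-\tfrac12L'G^2\eta_k^2.
\end{align*}
Sum over $k<K$, and use (d) and $0\le J\le V$. For $K\ge3$ we have
$\sum_k\eta_k\ge\eta\sqrt{K+1}$ and $\sum_k\eta_k^2\le2\eta^2\log K$. So the
left-hand side of \eqref{eq:main} is at most $R_K+\Gamma^2$. This proves
\eqref{eq:main} when $\Gamma\le G$. Otherwise the left-hand side is at most
$G^2\le G\Gamma$. \qed

\subsection{Proof of Corollary \ref{cor:source}}

The hypothesis on $h$ gives
$\sigma(1-\gamma)h\ge\max(2(1-\gamma),1+\sqrt\gamma)\ge3/2$, as one sees by
separating the cases $\gamma\le1/4$ and $\gamma\ge1/4$. So \eqref{eq:step} holds.
Comparing term by term,
\[
\Delta\big(\tfrac\delta{4nK}\big)\le\frac{C_a}{\sqrt{T+t_0}}+\frac{C_a'}{T+t_0}
\le\frac{2c\rho^{\kappa+1}}{(1-\gamma)^2},
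\qquad\text{so}\qquad
\Gamma_\kappa\le\frac{6Lc\rho^{\kappa+1}}{(1-\gamma)^3}.
\]
Since $1+2D_\Theta\sqrt{dM}\le(1+2D_\Theta)\sqrt{dM}$, the expression under the
root in $\Gamma_M$ is at most $d^2(3+2\log(1+2D_\Theta))\log(4M/\delta)$. Hence
$G\Gamma_M\le2C_5(G+L_\theta)d\sqrt{\log(4M/\delta)/M}$, and
$G+L_\theta\le(\bar rL+L_\theta)/(1-\gamma)^2$. Substituting these bounds into
$R_K+G\Gamma$ gives the claim. \qed

\end{document}
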